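# How Far from the Minimizer Does a Learning Gradient Flow Stop? A Fourth-Root Law for Small Constant Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a stable linear plant driven by a gradient flow with constant gain $\eta$. The input cost is fitted by least squares to noisy closed-loop evaluations, and no probing signal is added. We assume a constant disturbance, a known quadratic output cost, a finite basis with Gaussian coefficients, Poisson evaluation times, Gaussian noise, and a controller that is not initially at rest. Consider the event that the limiting fitted cost is strongly convex and smooth, with bounded prior gradient variance at its minimizer. On this event and for small $\eta$, the posterior variance of the true gradient at the final input is almost surely $O(\sqrt\eta)$. With one input, this holds for the unmodified controller, with a sharp constant. With several inputs it can fail, and an arbitrarily small random perturbation of the gain matrix restores it. For quadratic costs of known curvature, the worst-case root-mean-square distance from the minimizer is then of exact order $\eta^{1/4}$.

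**Keywords:** Learning-based control; gradient flow; incomplete learning; Lyapunov exponents.

## 1. Introduction

We consider the regulation of a linear time-invariant (LTI) system to the minimizer of a cost that is learned during operation. Cothren, Bianchin and Dall'Anese (2021) proposed to fit a basis expansion to sporadic evaluations and to use the gradient flow of the fit as a controller. Their tracking bound has a floor proportional to the parameter error, which they treat as an external input.

However, the evaluations are taken wherever the controller happens to be. Once it settles, they no longer reveal the slope of the cost. We ask *how much error the loop can be left with, and what determines that amount*.

Under the assumptions of Section 2, the answer is set by the controller gain. Noise moves the estimated slope, the slope moves the input, and the displaced input makes the next evaluation more influential. Near rest, this cycle is a damped oscillator with random stiffness, whose intensity is the remaining uncertainty about the slope. If that uncertainty is too large, the oscillator is unstable and the loop cannot stop.

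**Related Works.** Certainty-equivalent least squares can converge to a wrong decision; see Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Closest to our setting, Kaji, Kandori and Yamamoto (2026) treat a scalar linear regression whose action is a smooth function of the posterior. They prove that learning generically fails with probability one, and that concentrated priors remain near incorrect equilibria. Our lower bound is a quantitative relative of the latter result. Our upper bound goes in the other direction: it limits how incomplete the learning can be.

Accuracy guarantees usually rely on added excitation (den Boer and Zwart, 2014; He et al., 2022; Oveissi and Goel, 2026) or exogenous covariates (Qiang and Bayati, 2016). Hunnekens et al. (2014) study dither-free extremum seeking with moving-window fits. That poor excitation can produce unstable bursts is classical in adaptive control (Anderson, 1985). We know of no earlier bound on the final error of the present loop that vanishes with its constant gain and assumes no excitation.

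We use the Bayesian view of least squares from Sternby (1977) and Kumar (1990). The stability threshold of the scalar oscillator is due to Engel, Lamb and Rasmussen (2019), building on Imkeller and Lederer (2001). Chemnitz and Engel (2022) carried it through a different singular limit.

**Contributions.** The following hold for small gains, under Assumptions 1–4. The upper bounds hold on the event $\Omega_0$ of Section 3.1, which requires a strongly convex and smooth limiting fit.

*(C1)* For one input, we bound the final posterior variance of the gradient by $(\beta_*+o(1))\sqrt{\eta\lambda^3}$. Here $\lambda$ is the fitted curvature, and $\beta_*\approx1.88$ is the same for all plants and bases.

*(C2)* For several inputs, we prove a bound of the same order when the gain matrix has an arbitrarily small random perturbation. An example shows that the perturbation cannot simply be dropped.

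*(C3)* For quadratic costs of known curvature, we show that the order is attained in every dimension, and that the constant $\beta_*$ is optimal for one input.

**Organization.** Section 2 formulates the problem, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or induced norm unless stated otherwise, and $\nabla b$ is the Jacobian of $b$.

## 2. Problem Formulation

The plant is
$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Dw,\qquad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** $A$ is Hurwitz and the unknown disturbance $w$ is constant.

With $G=-CA^{-1}B$ and $H=D-CA^{-1}E$, the steady-state cost is
$$f(u)=\phi(u)+\psi(Gu+Hw).$$

**Assumption 2.** The function $\psi$ is a known convex quadratic with Hessian $Q$. The input cost is $\phi(u)=b(u)^\top\alpha$, where $b:\mathbb R^m\to\mathbb R^N$ is $C^2$ and $\nabla b$ grows at most linearly. The coefficients are $\alpha\sim\mathsf N(\hat\alpha_0,\Sigma_0)$, with $\Sigma_0\succeq0$.

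The prior summarizes the recorded data. A singular $\Sigma_0$ allows some coefficients to be known. Almost-sure statements about trajectories also hold for prior-almost every fixed $\alpha$.

**Assumption 3.** Evaluations $\hat\phi_k=\phi(u(t_k))+\varepsilon_k$ arrive at the times $t_k$ of a Poisson process of rate $1$. The errors are i.i.d. $\mathsf N(0,1)$. The clock, the errors and $\alpha$ are independent.

Unit rate and unit variance only fix the units of time and cost.

**Example 1** *(Unknown set-point).* Let $\phi(u)=\frac12u^\top\Upsilon u+\alpha_1+\alpha_2^\top u$, where $\Upsilon$ is known and $\Lambda:=\Upsilon+G^\top QG\succ0$. The curvature of $f$ is known, but its minimizer $u^*$ and its minimum value are not.

**Problem 1.** Determine how much uncertainty about $\nabla f$ can remain where a constant-gain gradient flow with concurrent least-squares learning comes to rest.

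## 3. Gradient-flow Controller without Probing

At each evaluation, with $b=b(u(t_k))$, the estimate is updated by recursive least squares:
$$\hat\alpha^+=\hat\alpha+\frac{\Sigma b\,(\hat\phi_k-b^\top\hat\alpha)}{1+b^\top\Sigma b},\qquad \Sigma^+=\Sigma-\frac{\Sigma bb^\top\Sigma}{1+b^\top\Sigma b}. \tag{2}$$
Between evaluations, the input follows
$$\dot u=-\eta\,\Gamma_t\big(\nabla b(u)^\top\hat\alpha_t+G^\top\nabla\psi(y)\big). \tag{3}$$
We distinguish two cases.

***(Case 1)*** $\Gamma_t=I$. This is the controller of Cothren et al. (2021), with $\psi$ known as in their experiments.

***(Case 2)*** $\Gamma_t$ is drawn independently at time $0$ and after each evaluation, from a fixed law with $\|\Gamma-I\|\le\eta$. For every $v\ne0$, the vectors $(\Gamma-\Gamma')v$ span $\mathbb R^m$ as $\Gamma,\Gamma'$ range over the support.

For $m\ge2$, one may take $\Gamma=I+\epsilon ee^\top$, with $e$ uniform on the unit sphere and any $\epsilon\in(0,\eta]$. Our bounds do not depend on $\epsilon$. In both cases, linear growth gives global existence of solutions.

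**Assumption 4.** The initial state is deterministic and $\dot u(0)\ne0$.

### 3.1. Main results

Recursion (2) computes the Gaussian posterior of $\alpha$. Hence $\hat\alpha_t$ is an $L^2$-bounded martingale and $\Sigma_t$ decreases. Both converge almost surely, and given all the data, $\alpha\sim\mathsf N(\hat\alpha_\infty,\Sigma_\infty)$. For $0\le t\le\infty$, define
$$\hat f_t(u)=b(u)^\top\hat\alpha_t+\psi(Gu+Hw),\qquad P_t(u)=\nabla b(u)^\top\Sigma_t\nabla b(u).$$
Thus $P_t(u)$ is the posterior covariance of $\nabla f(u)$.

Fix $0<\mu\le\ell$ and $\bar p>0$. Let $\Omega_0$ be the event that
$$\mu I\preceq\nabla^2\hat f_\infty\preceq\ell I\ \text{ on }\mathbb R^m\qquad\text{and}\qquad\|P_0(u_\infty)\|\le\bar p,$$
where $u_\infty$ minimizes $\hat f_\infty$. Write $\Lambda_\infty=\nabla^2\hat f_\infty(u_\infty)$ and $P_\infty=P_\infty(u_\infty)$.

Finally, set $\beta_*=c_0^{-1/2}\approx1.88$, where $c_0\approx0.2823$ is the unique positive root (Engel et al., 2019) of
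$$\int_0^\infty\big(v^{1/2}-v^{-1/2}\big)\exp\!\Big(c_0\Big(\frac v2-\frac{v^3}6\Big)\Big)\,dv=0.$$

**Theorem 1** *(Ceiling on the final uncertainty).* Let Assumptions 1–4 hold, and let $\delta>0$. There are $\kappa_m$, depending only on $m$, and $\eta_0>0$, depending only on the plant, $Q,\mu,\ell,\bar p$ and $\delta$, such that the following hold almost surely on $\Omega_0$ for $0<\eta\le\eta_0$.

(i) $u(t)\to u_\infty$, and $x(t)$ tends to the corresponding equilibrium. Given the data, $\nabla f(u_\infty)\sim\mathsf N(0,P_\infty)$.

(ii) If $m=1$, then in both cases
$$P_\infty\le(\beta_*+\delta)\sqrt{\eta\,\Lambda_\infty^3}. \tag{4}$$

(iii) If $m\ge2$, then in Case 2
$$\|P_\infty\|\le\kappa_m\sqrt{\eta\,\ell^3}. \tag{5}$$
In Case 1, (5) holds on the part of $\Omega_0$ where $P_\infty$ is invertible and shares no proper nonzero invariant subspace with $\Lambda_\infty-G^\top QG$.

The bounds do not involve the basis or the initial state. The prior uncertainty $\bar p$ affects only how small the gain must be. When $f$ is $\mu$-strongly convex, $\|u_\infty-u^*\|\le\|\nabla f(u_\infty)\|/\mu$, so (4) and (5) give an error of order $\eta^{1/4}$.

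**Remark 1** *(The event $\Omega_0$).* This event plays the role of the small-learning-error hypothesis of Cothren et al. (2021), but it does not require an accurate slope. In Example 1, it is certain for suitable $\mu,\ell,\bar p$.

For a general quadratic $\phi$, suppose that $2\mu I\preceq\nabla^2\hat f_0\preceq(\ell-\mu)I$. Since $\hat f_\infty$ is a conditional expectation of $f$, and $\|u_\infty\|\le\|\nabla\hat f_\infty(0)\|/\mu$ when the curvature condition holds, Jensen's and Markov's inequalities give
$$\mathbb P(\Omega_0)\ge1-\mu^{-2}\,\mathbb E\|\nabla^2f-\nabla^2\hat f_0\|^2-O(1/\bar p),$$
uniformly in $\eta$. The recorded data therefore only need to fix the curvature roughly. □

We next show that the ceiling is attained. In Example 1, let $\mathcal E(\eta)$ be the supremum of $\mathbb E[f(u_\infty)-f(u^*)]$ over all Gaussian priors with $\|\operatorname{Cov}\alpha_2\|\le\bar p$ and all initial states satisfying Assumption 4.

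**Theorem 2** *(Worst-case excess cost).* Consider Example 1 under Assumptions 1–3. In both cases,
$$\liminf_{\eta\to0}\ \mathcal E(\eta)/\sqrt\eta\ \ge\ \tfrac12\beta_*\operatorname{tr}\Lambda^{1/2}. \tag{6}$$
In Case 2, $\mathcal E(\eta)$ is of exact order $\sqrt\eta$ for every $m$. If $m=1$, then in both cases
$$\lim_{\eta\to0}\ \mathcal E(\eta)/\sqrt{\eta\Lambda}=\beta_*/2\approx0.94. \tag{7}$$

## 4. Illustrative Examples

*Physical units.* Suppose that evaluations arrive at rate $r$ with noise variance $\sigma^2$. After rescaling, (7) reads
$$\mathcal E\sim\frac{\beta_*}{2}\,\frac{\sigma}{\sqrt n},\qquad n=\frac r{\eta\Lambda}.$$
Here $n$ is the mean number of evaluations in one time constant of the controller. The loop receives infinitely many evaluations, but its worst-case excess cost is about the standard error of an average of $n$ of them.

*A symmetric trap.* In Example 1, take $m=2$, $\Upsilon=I$, $Q=0$, $(\alpha_1,\alpha_2)\sim\mathsf N(0,I_3)$ and $u(0)=(1,0)$. In Case 1, equations (2)–(3) keep the second input and its estimated slope at zero forever. The variance of that slope stays equal to $1$ for every $\eta$. Thus (5) is false in Case 1 without a further condition.

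## 5. Conclusions

Under our assumptions, evaluation noise prevents a slow gradient flow from stopping while the slope of the cost is too uncertain. For one input, the threshold is exactly that of a damped oscillator with white-noise stiffness.

We have not determined the best constant for $m\ge2$, or whether generic recorded data make the gain perturbation unnecessary. Unknown output costs, truncated bases and time-varying disturbances also remain open.

## Appendix A. Proofs of the Main Results

We first write the loop as a homogeneous linear system with convergent coefficients. We then show that the coefficients cannot converge to values at which this system is unstable. A singular-perturbation argument locates the unstable values.

### A.1. Random Matrix Products

Let $\Pi_n$ be a product of $n$ i.i.d. invertible matrices, with $\mathbb E\log(\|\Pi_1\|+\|\Pi_1^{-1}\|)<\infty$. Its *top exponent* is $\lim n^{-1}\mathbb E\log\|\Pi_n\|$. A subspace is *invariant* if it is preserved by the support of $\Pi_1$. We use three known facts.

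**(F1)** (Furstenberg and Kifer, 1983.) For each fixed $v\ne0$, $n^{-1}\log\|\Pi_nv\|$ converges almost surely and in $L^1$ to the top exponent on the smallest invariant subspace containing $v$. For any invariant $V$, the top exponent is the larger of those on $V$ and on the quotient by $V$.

**(F2)** (Furstenberg, 1963.) Suppose the support generates a noncompact closed subgroup of $SL_2(\mathbb R)$ that preserves no finite set of lines. Then every $v\ne0$ has positive exponent.

**(F3)** (Engel et al., 2019, Theorem 1.1; stated for all initial conditions in Chemnitz and Engel, 2022, Theorems 2.3–2.4.) Let $h,s>0$, and let $W$ be a Brownian motion. All nonzero initial conditions of
$$dg=-hg\,d\theta+c\,dW,\qquad dc=-sg\,d\theta$$
have the same almost-sure exponent. It is positive if $h^3<c_0s^2$ and negative if $h^3>c_0s^2$.

For a full flag $F=(F_1\subset F_2\subset\cdots)$, let $\operatorname{vol}_j(\Pi,F)$ be the factor by which $\Pi$ multiplies $j$-dimensional volume in $F_j$. For a nonempty index set $J$, put
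$$\sigma_J(\Pi,F)=\sum_{j\in J}\log\operatorname{vol}_j(\Pi,F).$$
This quantity is additive along products. For $J=\{1\}$, it is the logarithmic growth of a vector.

**Lemma 1.** If $\lim n^{-1}\mathbb E\sigma_J(\Pi_n,F)>0$ for every $F$, then $\inf_F\mathbb E\sigma_J(\Pi_n,F)\to\infty$.

*Proof.* By continuity and compactness, there are $n_0$ and $\epsilon>0$ such that each $F$ has an $n(F)\le n_0$ with $\mathbb E\sigma_J(\Pi_{n(F)},F)\ge\epsilon$. Concatenate such stretches, each chosen from the current flag, until fewer than $n_0$ of the $n$ factors remain. At least $n/n_0-1$ stretches are completed. The remainder involves only the last $n_0$ factors, so its expected contribution is bounded. ∎

### A.2. Change of Variables

Let $\tilde x=x+A^{-1}(Bu+Ew)$ and $K=G^\top QC$. Then
$$\dot{\tilde x}=A\tilde x+A^{-1}B\dot u,\qquad G^\top\nabla\psi(y)=G^\top\nabla\psi(Gu+Hw)+K\tilde x.$$
Let $\chi$ be $\tilde x$ modulo the unobservable subspace of $(K,A)$. Denote by $(A_o,B_o,K_o)$ the maps induced by $(A,A^{-1}B,K)$. Then $A_o$ is Hurwitz, $(K_o,A_o)$ is observable, and $K_oB_o=-G^\top QG$. We measure $\tilde x$ and $\chi$ in Lyapunov norms $|\cdot|_*$, in which their free dynamics contract at a positive rate.

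Along the trajectory, define
$$g=\nabla\hat f_t(u),\qquad c=\nabla b(u)^\top\Sigma_tb(u),\qquad s_t=b(u)^\top\Sigma_tb(u).$$
Thus $c$ is the posterior covariance between the gradient and the value of the cost at the current input. Between evaluations,
$$\dot u=-\eta\Gamma_t(g+K_o\chi),\qquad\dot g=\Lambda_t\dot u,\qquad\dot c=R_t\dot u,\qquad\dot\chi=A_o\chi+B_o\dot u, \tag{8}$$
where
$$\Lambda_t=\nabla^2\hat f_t(u),\qquad R_t=P_t(u)+\sum_i(\Sigma_tb(u))_i\nabla^2b_i(u).$$
At the $k$-th evaluation, let $\xi_k=(\hat\phi_k-b^\top\hat\alpha)/\sqrt{1+s}$. Then (2) gives
$$g^+=g+\frac{\xi_k\,c}{\sqrt{1+s}},\qquad c^+=\frac c{1+s},\qquad s^+=\frac s{1+s}. \tag{9}$$

Given the clock, the gain matrices and the earlier evaluations, $\xi_k$ is standard normal. Let $\tau_k=t_k-t_{k-1}$, and let $\Gamma_k$ be the matrix used on that interval. The triples $(\tau_k,\Gamma_k,\xi_k)$ are therefore i.i.d., with independent components.

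Equations (8)–(9) are linear and homogeneous in $z=(g,c,\chi)$, with coefficients $(\Lambda_t,R_t,s_t)$. Their transition matrices are invertible. By Assumption 4, $z(t)\ne0$ for all $t$.

### A.3. Convergence and the Frozen System

**Lemma 2.** For small $\eta$, Theorem 1(i) holds. Moreover, almost surely on $\Omega_0$, $z$ is bounded and $(\Lambda_t,R_t,s_t)\to(\Lambda_\infty,P_\infty,0)$.

*Proof.* Let $d=\|u-u_\infty\|$ and $e=\|\nabla\hat f_t(u)-\nabla\hat f_\infty(u)\|$. Convergence of $\hat\alpha_t$ gives $e=o(1)(1+d)$ as $t\to\infty$. For some $a>0$, the upper right derivatives satisfy
$$\dot d\le-\eta(\mu-\eta\ell)d+O(\eta)(e+|\tilde x|_*),\qquad \tfrac d{dt}|\tilde x|_*\le-a|\tilde x|_*+O(\eta)(\ell d+e+|\tilde x|_*).$$
For small $\eta$, the function $\nu=d+\sqrt\eta\,|\tilde x|_*$ thus obeys $\dot\nu\le-\frac12\eta\mu\nu+o(1)(1+\nu)$. Hence $\nu\to0$.

It follows that $z$ is bounded and $s_t$ converges. Its limit is $0$, because the map $s\mapsto s/(1+s)$ is applied infinitely often. Since $\|\Sigma_tb(u)\|^2\le\|\Sigma_0\|s_t$, we get $R_t\to P_\infty$. Finally, $\nabla f(u_\infty)=\nabla b(u_\infty)^\top(\alpha-\hat\alpha_\infty)$, and both $u_\infty$ and $\Omega_0$ are determined by the data. ∎

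The *frozen system* at $(\Lambda,P)$ is the linear system for $z$ with constant coefficients $(\Lambda,P,0)$. Define
$$\mathcal Nz=(c,0,0),\quad\mathcal A_0z=(0,0,A_o\chi),\quad\mathcal Bv=(\Lambda v,Pv,B_ov),\quad\mathcal Cz=g+K_o\chi,$$
and $\mathcal A(\Gamma)=\mathcal A_0-\eta\mathcal B\Gamma\mathcal C$. Its transition matrix $\Pi_n$ over $n$ evaluations is the product of the i.i.d. matrices
$$(I+\xi_k\mathcal N)\exp(\tau_k\mathcal A(\Gamma_k)). \tag{10}$$

Fix $\eta$ and $n$. Let $\Pi_n'$ be the transition matrix for an arbitrary coefficient path within $\epsilon\le1$ of $(\Lambda,P,0)$. Throughout these $n$ steps, the logarithmic norm of any solution changes by at most a constant times
$$\sum_{k\le n}(1+\tau_k+|\xi_k|), \tag{11}$$
which is square integrable. Gronwall's inequality and dominated convergence give
$$\mathbb E\sup\big|\log\|\Pi_n'z\|-\log\|\Pi_nz\|\big|\to0\quad\text{as }\epsilon\to0. \tag{12}$$
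The supremum is over all such paths and all $z\ne0$.

Given $\epsilon$, the *modified system* uses the true coefficients whenever they are within $\epsilon$ of $(\Lambda,P,0)$, and the frozen coefficients otherwise.

**Lemma 3.** Let $\mathcal U$ be the set of $(\Lambda,P)$ at which every $z\ne0$ has positive exponent. For $\eta$ as in Lemma 2, $\mathbb P(\Omega_0,\ (\Lambda_\infty,P_\infty)\in\mathcal U)=0$.

*Proof.* Fix $(\Lambda,P)\in\mathcal U$. By Lemma 1, there is $n$ with $\mathbb E\log\|\Pi_nz\|\ge2$ for all unit $z$. Choose $\epsilon$ so that the expectation in (12) is at most $1$.

For each $k_0$, start the modified system from $z(t_{k_0})\ne0$. Over each block of $n$ evaluations, its logarithmic norm has conditional drift at least $1$. By (11), the conditional variance is bounded. The martingale strong law shows that its norm is almost surely unbounded.

Suppose that $\Omega_0$ occurs and $(\Lambda_\infty,P_\infty)$ is within $\epsilon/2$ of $(\Lambda,P)$. For some $k_0$, the modified solution is then the true solution, which is bounded. This event is therefore null. Countably many such neighborhoods cover $\mathcal U$. ∎

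The next lemma rules out convergence along a stable invariant subspace, such as one formed by fast modes of the plant.

**Lemma 4.** Suppose the frozen system has positive top exponent. In Case 1, suppose also that $P$ is invertible and shares no proper nonzero invariant subspace with $\Lambda-G^\top QG$. Then $(\Lambda,P)\in\mathcal U$.

*Proof.* Let $V\ne0$ be invariant. Varying $\xi$ and $\tau$ in (10) shows that $\mathcal N$ and every $\mathcal A(\Gamma)$ preserve $V$.

First, $\mathcal CV\ne0$. Otherwise, for $z\in V$ we would have $c=\mathcal C\mathcal Nz=0$ and $\mathcal A(\Gamma)z=\mathcal A_0z$. Iterating gives $K_oA_o^j\chi=0$ for all $j\ge1$. Observability and invertibility of $A_o$ force $\chi=0$, and then $g=0$.

Next, $V$ contains the range of $\mathcal B$. In Case 2, this follows from
$$(\mathcal A(\Gamma)-\mathcal A(\Gamma'))z=-\eta\mathcal B(\Gamma-\Gamma')\mathcal Cz.$$
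In Case 1, let $V_c$ be the space of $c$-components of vectors in $V$. The $c$-component of $\mathcal A(I)z$ is $-\eta P\mathcal Cz$, so $P\mathcal CV\subset V_c$ and $V_c\ne0$. For $c\in V_c$, we have $(c,0,0)\in V$, and applying $\mathcal A(I)$ gives $\mathcal Bc\in V$. Thus $V_c$ is preserved by $P$ and by
$$P\mathcal C\mathcal B=P(\Lambda-G^\top QG).$$
The hypothesis forces $V_c=\mathbb R^m$, which proves the claim.

On the quotient by $V$, each $\mathcal A(\Gamma)$ therefore acts as $\mathcal A_0$. Since $\mathcal N^2=\mathcal N\mathcal A_0=\mathcal A_0\mathcal N=0$, the product $\Pi_n$ acts there as $(I+\mathcal N\sum_{k\le n}\xi_k)e^{t_n\mathcal A_0}$. This has exponent at most $0$. By (F1), the top exponent on every such $V$ is positive, and hence so is the exponent of every nonzero vector. ∎

### A.4. The Reduced System

For $m\times m$ matrices $\Theta$ and $S$, let $\Psi_\theta$ be the fundamental matrix of
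$$dX=\mathsf AX\,d\theta+\mathsf UX\,dW,\qquad\mathsf A=\begin{pmatrix}-\Theta&0\\-S&0\end{pmatrix},\quad\mathsf U=\begin{pmatrix}0&I\\0&0\end{pmatrix}, \tag{13}$$
where $W$ is a scalar Brownian motion. Because $\mathsf U^2=0$,
$$\Psi_\theta=(I+W_\theta\mathsf U)Y_\theta,\qquad\dot Y=(I-W\mathsf U)\mathsf A(I+W\mathsf U)Y,\quad Y_0=I. \tag{14}$$
In particular, $\Psi$ depends continuously on the parameters and on the driving path.

Call $(\Theta,S)$ *expanding* if, for some integer $T$ and some $J$, we have $\mathbb E\sigma_J(\Psi_T,F)\ge1$ for every flag $F$.

**Lemma 5.** (a) There is $\theta_m>0$, depending only on $m$, such that $(\Theta,S)$ is expanding whenever $S\succeq0$, $\|S\|=1$ and $\|\Theta\|\le\theta_m$.

(b) If $m=1$, then $(h,1)$ is expanding for $0\le h<c_0^{1/3}$.

*Proof.* (a) First take $\Theta=0$. Diagonalizing $S$ splits $\mathbb R^{2m}$ into $m$ orthogonal invariant planes. Let the first correspond to the eigenvalue $1$.

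By (14), the support of $\Psi_1$ contains $(I+a\mathsf U)e^{\mathsf A}$ for every real $a$: use paths that vanish until just before time $1$. The group generated by the support thus contains $I+a\mathsf U$ and $e^{\mathsf A}=I+\mathsf A$. By (F2), every nonzero vector of the first plane has positive exponent.

We claim that every $\operatorname{vol}_j(\Psi_n,F)$ has nonnegative exponent. Let $V$ be an invariant subspace of the $j$-th exterior power. The actions of $I+a\mathsf U$ and $e^{\theta\mathsf A}$ on that power are unipotent, and polynomial in $a$ and $\theta$. They preserve $V$ for integer parameters, hence for all parameters, and they have determinant $1$ on $V$. Approximating $W$ by step functions in (14) expresses $\Psi_1$ as a limit of products of these matrices. So $\Psi_1$ has determinant $1$ on $V$, and its top exponent there is nonnegative. The claim follows from (F1).

Given $F$, let $j$ be the first index such that $F_j$ is not orthogonal to the first plane. Choose a unit vector in $F_j\cap F_{j-1}^\perp$. Its projection $v_1$ on the first plane is nonzero. Since $\Psi_nF_{j-1}$ stays orthogonal to that plane,
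$$\operatorname{vol}_j(\Psi_n,F)\ge\operatorname{vol}_{j-1}(\Psi_n,F)\,\|\Psi_nv_1\|,$$
with $\operatorname{vol}_0=1$. Hence this volume has positive exponent.

Lemma 1 with $J=\{1,\dots,2m\}$ now gives $T$ with $\inf_F\mathbb E\sigma_J(\Psi_T,F)\ge2$. The moments of $\Psi_T^{\pm1}$ are locally bounded in the parameters, so the infimum stays at least $1$ near $(0,S)$. Compactness of the set of admissible $S$ yields $\theta_m$.

(b) For $h>0$, apply (F3) and Lemma 1 with $J=\{1\}$. Part (a) covers $h=0$. ∎

### A.5. Singular-Perturbation Analysis

**Lemma 6.** Consider a sequence of frozen systems with the same plant and with $\eta\to0$. Suppose there are numbers $L\to\infty$ such that
$$\eta L\text{ is bounded},\qquad\eta L\Lambda\to\Theta,\qquad\eta L^{3/2}P\to S.$$
The following hold for all but finitely many members of the sequence.

(a) If $(\Theta,S)$ is expanding, the top exponent is positive.

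(b) If (13) has negative top exponent, then $\mathbb E\log\|\Pi_n\|\le-2$ for some $n$, in a suitable norm.

*Proof.* Put $X=(g,\sqrt L\,c)$ and use the norm $\|z\|=\|X\|+|\chi|_*$. In (a), take $T$ and $J$ from the definition of expanding. In (b), take $T$ with $\mathbb E\log\|\Psi_T\|\le-3$. A block consists of $n=\lceil TL\rceil$ evaluations. Implicit constants may depend on $T$, but not on $L$.

*Step 1: one block.* Let $\Phi_t$ be the fundamental matrix of the $X$-equation with the $\chi$-term deleted. In the time $\theta=t/L$, it has a representation of the form (14), with drift tending uniformly to $\mathsf A$ and driving path $L^{-1/2}\sum_{t_k\le L\theta}\xi_k$. Donsker's theorem and $t_n/L\to T$ show that $\Phi_{t_n}$ converges in law to $\Psi_T$.

Apply the Burkholder–Davis–Gundy and Gronwall inequalities to $\Phi$ and to $\Phi^{-1}$, whose jump factors are $I\pm L^{-1/2}\xi_k\mathsf U$. They bound every moment of
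$$\Phi^*=\sup_{t,t'\le2TL}\|\Phi_t\Phi_{t'}^{-1}\|$$
uniformly in $L$. Hence the event
$$\mathcal G=\{TL/2\le t_n\le2TL,\ \ \Phi^*\le L^{1/4}\}$$
satisfies $\mathbb P(\mathcal G^c)=O(L^{-4})$.

For large $L$ and some $a>0$, between evaluations,
$$\tfrac d{dt}|\chi|_*\le-a|\chi|_*+O(L^{-1})\|X\|,\qquad\|\dot X\|=O(L^{-1})\|z\|. \tag{15}$$
On $\mathcal G$, it follows that $\int_0^{t_n}|\chi|_*\,dt=O(|\chi_0|_*+\sup\|X\|)$. Variation of constants gives
$$\|X_t-\Phi_tX_0\|=O(L^{-3/4})\big(|\chi_0|_*+\sup\|X\|\big).$$
Thus $\sup\|X\|\le2L^{1/4}\|z_0\|$. Using (15) once more for $\chi(t_n)$, we obtain
$$\|\Pi_nz_0-(\Phi_{t_n}X_0,0)\|=O(L^{-1/2})\|z_0\|\quad\text{on }\mathcal G. \tag{16}$$

Off $\mathcal G$, we use (11), whose $L^2$ norm is $O(L)$. By Cauchy–Schwarz, this event contributes $O(L^{-1})$ to $\mathbb E\log\|\Pi_n\|$. On $\mathcal G$, we have $\|\Phi_{t_n}\|\ge L^{-1/4}$. Hence (16) and uniform integrability give $\limsup\mathbb E\log\|\Pi_n\|\le-3$, proving (b).

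*Step 2: censored blocks expand.* A rare block could turn a growing direction into a rapidly decaying plant mode. To separate this difficulty, let $\Pi^\circ$ equal $\Pi_n$ on $\mathcal G$, and equal the same product with all $\xi_k=0$ off $\mathcal G$.

The matrix $\Pi^\circ$ always preserves the cone $\{|\chi|_*\le\|X\|\}$. On $\mathcal G$, this follows from (16) and $\|\Phi_{t_n}^{-1}\|\le L^{1/4}$. Off $\mathcal G$, there are no jumps, and (15) makes the vector field point into the cone.

A $2m$-dimensional subspace contained in the cone is a graph over $X$. The matrix $\Pi^\circ$ maps it to another such graph, acting in $X$-coordinates by an invertible matrix $\tilde\Phi$. Uniformly over these subspaces,
$$\tilde\Phi=(I+O(L^{-1/4}))\Phi_{t_n}\ \text{ on }\mathcal G,\qquad\log\|\tilde\Phi^{\pm1}\|=O(t_n/L)\ \text{ off }\mathcal G.$$
Convergence in law, uniform integrability and compactness of the flag space give $\mathbb E\sigma_J(\tilde\Phi,F)\ge1/2$ for large $L$, for every subspace and flag.

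Start from the subspace $\{\chi=0\}$ and iterate over $k$ independent censored blocks. Since $\operatorname{vol}_j(\Pi,F)\le\|\Pi\|^j$,
$$\mathbb E\log\|\Pi^\circ_{(k)}\cdots\Pi^\circ_{(1)}\|\ge\frac k{2m(2m+1)}. \tag{17}$$

*Step 3: removing the censoring.* Fix invertible matrices $M_1,M_2$, together with the clock and gain matrices of one block. Choose a linear functional of norm one that attains the norm of $M_1\Pi_n(0)M_2$, where the argument is $\xi=(\xi_1,\dots,\xi_n)$. Let $q(\xi)$ be its value at $M_1\Pi_n(\xi)M_2$.

By (10), $q$ is affine in each $\xi_j$. Switching the variables on one at a time gives, almost surely,
$$\frac{\|M_1\Pi_n(\xi)M_2\|}{\|M_1\Pi_n(0)M_2\|}\ge\frac{|q(\xi)|}{q(0)}=\prod_{j=1}^n|1+a_j\xi_j|,$$
where $a_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

The density of $a\xi_j$ on $[-3/2,-1/2]$ is bounded uniformly in $a$. Hence the negative part of $\log|1+a\xi_j|$ is bounded in $L^2$, uniformly in $a$. The negative part of the logarithm of the product therefore has $L^2$ norm $O(n)$. By Cauchy–Schwarz,
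$$\mathbb E\log\|M_1\Pi_nM_2\|\ge\mathbb E\log\|M_1\Pi^\circ M_2\|-O(n)\,\mathbb P(\mathcal G^c)^{1/2}.$$

The loss is $O(L^{-1})$, whatever $M_1$ and $M_2$ are. Restore the $k$ blocks in (17) one at a time, conditioning on the others. The total loss is $O(k/L)$, so the top exponent is positive for large $L$. ∎

### A.6. Derivation of Theorem 1

Part (i) is Lemma 2. Set $\kappa_m=\theta_m^{-3/2}$. Call $(\Lambda,P)$ *excessive* if $\mu I\preceq\Lambda\preceq\ell I$, $0\preceq P\preceq\bar pI$, and the pair violates (4) when $m=1$, or (5) when $m\ge2$.

We claim that, for small $\eta$, every excessive pair has positive top exponent. Otherwise, take a sequence of counterexamples with $\eta\to0$, and put
$$L=(\eta\|P\|)^{-2/3}.$$
Then $L\ge(\eta\bar p)^{-2/3}\to\infty$, the quantity $\eta L=(\eta/\|P\|^2)^{1/3}$ is bounded, and $\eta L^{3/2}P=P/\|P\|$. Along a subsequence, the limits $(\Theta,S)$ of Lemma 6 exist, with $S\succeq0$ and $\|S\|=1$.

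If $m\ge2$, then $\|\Theta\|\le\kappa_m^{-2/3}=\theta_m$. If $m=1$, then $0\le\Theta\le(\beta_*+\delta)^{-2/3}<c_0^{1/3}$. Either way, Lemmas 5 and 6(a) give a contradiction.

By Lemma 4, an excessive pair lies in $\mathcal U$ in Case 2, and also in Case 1 under the condition in (iii). For $m=1$ that condition is automatic, since $P>0$. On $\Omega_0$, we have $P_\infty\preceq P_0(u_\infty)\preceq\bar pI$. Lemma 3 now proves (ii) and (iii). ∎

### A.7. Derivation of Theorem 2

In Example 1, $\Lambda_t=\Lambda$, and $R_t=P_t$ is the posterior covariance of $\alpha_2$. Theorem 1(i) gives
$$\mathbb E[f(u_\infty)-f(u^*)]=\tfrac12\,\mathbb E\operatorname{tr}(\Lambda^{-1}P_\infty). \tag{18}$$
The upper bounds follow from (4) and (5), since $\eta_0$ is uniform over the admissible priors and initial states.

For (6), fix $0<\beta<\beta_*$ and set $P=\beta\sqrt\eta\,\Lambda^{3/2}$. With $L=1/\eta$, the reduced system has $\Theta=\Lambda$ and $S=\beta\Lambda^{3/2}$. It splits into scalar oscillators with $h^3/s^2=\beta^{-2}>c_0$, so its top exponent is negative by (F3).

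Fix a small $\eta$. By Lemma 6(b) and (12), there is $\epsilon>0$ such that the logarithmic norm of the modified system at $(\Lambda,P)$ has conditional drift at most $-1$ per block.

For $\rho>0$, choose $u(0)=0$ and $\tilde x(0)=0$. Let $\alpha_1$ and $\alpha_2$ be independent, with variance $\rho$ and covariance $P$, respectively. Choose the mean of $\alpha_2$ so that $\|g(0)\|=\rho$. Then $c(0)=0$, $s_0=\rho$, and Assumption 4 holds.

Let $z'$ be the modified solution from this state. By (11) and the Hájek–Rényi martingale maximal inequality, its norm on the $k$-th block is at most $\rho Z_\rho e^{-k/2}$, where the family $(Z_\rho)$ is tight. Consequently,
$$\int_0^\infty\|z'\|^2dt+\sum_k\|z'(t_k^-)\|^2\to0\quad\text{in probability as }\rho\to0. \tag{19}$$

The true solution equals $z'$ up to and including the first time its coefficients leave the $\epsilon$-neighborhood of $(\Lambda,P,0)$. The matrix $P_t$ changes only at evaluations, by $-cc^\top/(1+s)$. The variance $s_t$ decreases at evaluations and satisfies $\dot s=2c^\top\dot u$ between them. Up to that exit time, $\|P_t-P\|$ and $s_t-\rho$ are therefore at most a constant times the left side of (19).

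Thus the probability of an exit tends to zero, and $P_\infty\to P$ in probability as $\rho\to0$. Since $0\preceq P_\infty\preceq P$, equation (18) yields
$$\mathcal E(\eta)\ge\tfrac12\operatorname{tr}(\Lambda^{-1}P)=\tfrac12\beta\sqrt\eta\,\operatorname{tr}\Lambda^{1/2}$$
for all small $\eta$. Letting $\beta\uparrow\beta_*$ proves (6), and with it (7). ∎
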